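# A Short Proof of the Regret Bound for Online Linear Quadratic Control with Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bajaj, Jaiswal and Gupta study Thompson sampling for an unknown linear quadratic regulator (LQR), given an offline trajectory of length $S$ from a system at distance at most $M_\delta$. Their main theorem bounds the Bayes regret after $T$ steps by $\tilde{\mathcal O}(f(S,M_\delta)\sqrt{T/S})$. We give a short, self-contained proof that needs no high-probability events for the online process and no estimate for policy switches. We also show that the theorem's posterior sampling hypothesis keeps $M_\delta$ away from zero, and that their sampler cannot satisfy it exactly. For nearly identical systems, we prove a separate bound that does not use this hypothesis.

## I. Introduction

Data from a simulator can shorten the time needed to learn a controller, even when the simulator is inexact. Bajaj, Jaiswal and Gupta [1] study this effect for a Thompson sampling algorithm, TSOD-LQR, that is initialized from an offline trajectory. Their main result [1, Theorem V.1] bounds its Bayes regret by

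$$
\tilde{\mathcal O}\Big(\sqrt{T/S}\,\big(\log T+\mathbb E\big[\alpha_S(\delta_1)+\sqrt{\lambda_{\max}(U_S)}\,M_\delta\big]\big)\Big), \tag{1}
$$

where $U_S$ and $\alpha_S(\delta_1)$ are the precision matrix and the confidence radius of the offline estimate.

The usual analysis of Thompson sampling for LQR applies the Bellman equation of the sampled model, and so it pays for every change of sample. The Bayesian analyses in [2], [3] limit this cost by resampling only between episodes. TSOD-LQR resamples at every step. Its analysis, the only one we know, therefore follows Abeille and Lazaric [4] and controls the switches through a Poincaré-type inequality, Azuma's inequality and the divergence between consecutive sampling laws.

Several of our tools come from earlier work. Expressing regret through squared gain errors is classical; see [5, Theorem 1] for adaptive LQR. Exchanging the sample with the true parameter, and thereby using a confidence bound that the algorithm never computes, follows Russo and Van Roy [6]. The Gaussian mixture argument is the one used in [7]. Controlling the Riccati solution through the closed-loop error, and using the process noise as excitation, both appear in [4]. We prove each of these in the form needed.

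**Contributions:** We prove (1) under the hypotheses of [1]. We use the Bellman equation of the true system, so no switching term arises. A matrix inequality (Lemma 1) and two exchanges of the sample with the true parameter (Lemma 3) then lead to regret $\mathcal O(\sqrt T\log T)$. We have not seen this combination elsewhere. The hypotheses also bound $M_\delta$ from below (Lemma 4), which converts this estimate into (1).

The proof applies to a class of samplers that includes exact posterior sampling with a prior of positive density. This matters because the posterior sampling hypothesis, which [1] adopts as an idealization, never holds exactly for TSOD-LQR when $T\ge3$ (Proposition 1). We therefore add a bound for TSOD-LQR that dispenses with it (Theorem VI.1).

Sections II–IV recall the model, the offline data and the algorithm. Section V contains the whole proof of (1). Section VI treats the sampler without the idealization, and Section VII concludes.

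**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{L^p}=(\mathbb E\|X\|_F^p)^{1/p}$. Lebesgue measure is written $\operatorname{vol}$. Throughout, $T\ge2$. The letter $C$ denotes positive constants that depend only on the quantities $n,m,Q,R,\|x_1\|,c,c',M_P,M_\theta,\rho$ introduced below. As in [1], $\tilde{\mathcal O}$ hides logarithmic factors and problem-dependent constants.

## II. Problem Formulation

### A. Classical LQR Design

Let $x_t\in\mathbb R^n$ be the state and $u_t\in\mathbb R^m$ the input, with $x_1$ fixed. Put $d=n+m$ and $z_t^\top=[x_t^\top\ u_t^\top]$. The dynamics and cost are

$$
x_{t+1}=\theta_*^\top z_t+w_t,\qquad c_t=z_t^\top\Gamma z_t,
$$

where $\theta_*^\top=[A_*\ B_*]$ and $\Gamma=\operatorname{diag}(Q,R)\succ0$.

For a stabilizable $\theta^\top=[A\ B]$, the Riccati solution $P=P(\theta)\succ0$ and the optimal gain satisfy

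$$
K(\theta)=-(R+B^\top PB)^{-1}B^\top PA,\qquad P=Q+A^\top PA+A^\top PBK(\theta). \tag{2}
$$

The optimal average cost is $J(\theta)=\mathbf{Tr}\,P(\theta)$. Write $H(\theta)^\top=[\mathbf I\ \ K(\theta)^\top]$. For any gain $K$ and $H^\top=[\mathbf I\ \ K^\top]$, completing the square gives

$$
H^\top(\Gamma+\theta P\theta^\top)H=P+(K-K(\theta))^\top(R+B^\top PB)(K-K(\theta)). \tag{3}
$$

### B. Model and Problem Statement

The simulator is a linear system of the same dimensions with a fixed unknown parameter $\theta_*^{\rm sim}$. The parameter $\theta_*$ is drawn from a prior $\mu$ and satisfies $\|\theta_*-\theta_*^{\rm sim}\|_F\le M_\delta$. At time $t$, the learner draws a model $\tilde\theta_t$ and applies $u_t=K(\tilde\theta_t)x_t$.

Let $\mathcal F_t=\sigma(x_1,u_1,\dots,u_{t-1},x_t)$ be the online history. Let $\mathcal G_t$ be generated by $\mathcal F_t$, $\theta_*$, all offline quantities and $\tilde\theta_1,\dots,\tilde\theta_t$. The noise is the white Gaussian noise of [1].

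**Assumption 1.** Each $w_t$ has law $\mathcal N(0,\mathbf I)$ and is independent of $\mathcal G_t$.

The quantity to be bounded is the Bayes regret

$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(c_t-J(\theta_*)\big),
$$

where the expectation covers the prior and all offline and online randomness.

## III. Offline Data-Generation

An offline algorithm runs the simulator for $S$ steps. It returns the Gram matrix $U_S$ of its state-action pairs, an estimate $\hat\theta^{\rm sim}_S$ and a radius $\alpha_S(\delta_1)\ge0$.

**Assumption 2.** There are constants $c,c'>0$ such that, with probability at least $1-\delta_1$:

1. $\|U_S^{1/2}(\hat\theta^{\rm sim}_S-\theta_*^{\rm sim})\|_F\le\alpha_S(\delta_1)$;
2. $\lambda_{\min}(U_S)\ge cS$ if $S\ge c'$.

We abbreviate $\gamma_S=\alpha_S(\delta_1)+\sqrt{\lambda_{\max}(U_S)}\,M_\delta$.

## IV. The TSOD-LQR Algorithm

The sampling set, which is assumed to contain $\theta_*$, is

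$$
\mathcal Q=\{\theta:\ \mathbf{Tr}\,P(\theta)\le M_P,\ \|\theta\|_F\le M_\theta,\ \|A_*+B_*K(\theta)\|\le\rho\},\qquad\rho<1.
$$

For $\delta\in(0,1)$, set $\delta_1=\delta/(16S)$ and $\delta_2=\delta/(16T)$. At time $t$, the algorithm of [1] computes

$$
V_t=U_S+\sum_{k<t}z_kz_k^\top,\qquad
\hat\theta_t=V_t^{-1}\Big(U_S\hat\theta_S^{\rm sim}+\sum_{k<t}z_kx_{k+1}^\top\Big),
$$

$$
\beta_t=n\sqrt{\log(\det V_t/\det U_S)+2\log(1/\delta_2)}+\gamma_S .
$$

It then draws proposals

$$
\hat\theta_t+\beta_tV_t^{-1/2}\eta, \tag{4}
$$

each with a fresh standard Gaussian matrix $\eta\in\mathbb R^{d\times n}$. The sample $\tilde\theta_t$ is the first proposal that lies in $\mathcal Q$.

This rule is defined only if $U_S\succ0$ and $\operatorname{vol}\mathcal Q>0$, so both are understood to hold. We measure the size of the sampling set by the problem-dependent constant

$$
\nu=(\mathbb E\operatorname{vol}\mathcal Q)^{1/(nd)}>0 .
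$$

The expectation appears because $\mathcal Q$ may depend on $\theta_*$.

## V. Regret Analysis

The remaining hypothesis of [1] is the following.

**Assumption 3.** For every $t$, the conditional laws of $\tilde\theta_t$ and $\theta_*$ given $\mathcal F_t$ coincide.

Thus, for every $\mathcal F_t$-measurable $X$ and every $g$ for which the expectations exist,

$$
\mathbb E\,g(\tilde\theta_t,X)=\mathbb E\,g(\theta_*,X). \tag{5}
$$

Write $P_*=P(\theta_*)$, $P_t=P(\tilde\theta_t)$, $H_t=H(\tilde\theta_t)$ and $\Delta_t=\tilde\theta_t-\theta_*$, so that $z_t=H_tx_t$. We work with the $\mathcal F_t$-measurable matrix

$$
W_t=\mathbf I+\sum_{k<t}z_kz_k^\top .
$$

For $\theta\in\mathcal Q$ and $t\le T+1$,

$$
\|H(\theta)\|\le C,\qquad \|x_t\|_{L^8}\le C,\qquad \|\log\det W_t\|_{L^2}\le C\log T. \tag{6}
$$

The first bound holds because (3) gives $H(\theta)^\top\Gamma H(\theta)\preceq P(\theta)\preceq M_P\mathbf I$. The second follows from $\|x_{t+1}\|\le\rho\|x_t\|+\|w_t\|$ and Minkowski's inequality. Together they give $\mathbb E\,\mathbf{Tr}\,W_t\le CT$, so $\mathbb P(\log\mathbf{Tr}\,W_t>\log(CT)+s)\le e^{-s}$. The third bound follows since $0\le\log\det W_t\le d\log\mathbf{Tr}\,W_t$.

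We first reduce the regret to the closed-loop error $e_t=\|\Delta_t^\top H_t\|$.

**Lemma 1.** *Under Assumptions 1 and 3,*

$$
\mathcal R(T)\le M_P\|x_1\|^2+C\sum_{t=1}^T\mathbb E\big[e_t\|x_t\|^2\big].
$$

*Proof.* Let $F_t=\theta_*^\top H_t$ and $\tilde F_t=\tilde\theta_t^\top H_t$. Apply (3) with the gain $K(\tilde\theta_t)$, first to $\theta_*$ and then to $\tilde\theta_t$:

$$
H_t^\top\Gamma H_t+F_t^\top P_*F_t=P_*+D_t,\qquad
H_t^\top\Gamma H_t+\tilde F_t^\top P_t\tilde F_t=P_t, \tag{7}
$$

where

$$
D_t=(K(\tilde\theta_t)-K(\theta_*))^\top(R+B_*^\top P_*B_*)(K(\tilde\theta_t)-K(\theta_*))\succeq0.
$$

Since $x_{t+1}=F_tx_t+w_t$ and $J(\theta_*)=\mathbf{Tr}\,P_*$, the first identity gives

$$
\mathbb E[c_t-J(\theta_*)]=\mathbb E\big[x_t^\top P_*x_t-x_{t+1}^\top P_*x_{t+1}+x_t^\top D_tx_t\big].
$$

Summing over $t$, we obtain

$$
\mathcal R(T)\le M_P\|x_1\|^2+\sum_{t=1}^T\mathbb E\big[x_t^\top D_tx_t\big]. \tag{8}
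$$

Subtracting the identities in (7) gives

$$
P_t-P_*=F_t^\top(P_t-P_*)F_t+D_t+\Xi_t,\qquad \Xi_t=\tilde F_t^\top P_t\tilde F_t-F_t^\top P_tF_t .
$$

Here $\|\Xi_t\|\le M_P(\|\tilde F_t\|+\|F_t\|)e_t\le Ce_t$. Because $\|F_t\|\le\rho$ and $D_t\succeq0$, iteration yields

$$
P_t-P_*=\sum_{j\ge0}(F_t^j)^\top(D_t+\Xi_t)F_t^j\ \succeq\ D_t-\frac{Ce_t}{1-\rho^2}\,\mathbf I . \tag{9}
$$

Use (9) to bound $D_t$ in (8). The term $\mathbb E[x_t^\top(P_t-P_*)x_t]$ is zero by (5), which proves the claim. ∎

We have $e_t\le\|W_t^{1/2}\Delta_t\|_F\,\|W_t^{-1/2}H_t\|$. The next two lemmas bound these two factors.

**Lemma 2.** *Under Assumptions 1 and 3, $\|W_t^{1/2}\Delta_t\|_{L^4}\le C\sqrt{\log T}$ for $t\le T$.*

*Proof.* Let $N_t=\sum_{k<t}z_kw_k^\top$. For each fixed $\Lambda\in\mathbb R^{d\times n}$, successive conditioning shows that

$$
\prod_{k<t}\exp\big(w_k^\top\Lambda^\top z_k-\tfrac12\|\Lambda^\top z_k\|^2\big)
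$$

has mean one. Its average over a standard Gaussian $\Lambda$ is

$$
Z=(\det W_t)^{-n/2}\exp\big(\tfrac12\|W_t^{-1/2}N_t\|_F^2\big).
$$

Hence $\mathbb EZ=1$ and $\mathbb P(\log Z>s)\le e^{-s}$. Since $\|W_t^{-1/2}N_t\|_F^2=2\log Z+n\log\det W_t$, (6) gives

$$
\|W_t^{-1/2}N_t\|_{L^4}\le C\sqrt{\log T}. \tag{10}
$$

The ridge estimate $\bar\theta_t=W_t^{-1}\sum_{k<t}z_kx_{k+1}^\top$ satisfies

$$
W_t^{1/2}(\bar\theta_t-\theta_*)=W_t^{-1/2}(N_t-\theta_*).
$$

By (10), this matrix has $L^4$ norm at most $C\sqrt{\log T}+M_\theta$. As $\bar\theta_t$ and $W_t$ are $\mathcal F_t$-measurable, (5) shows that $W_t^{1/2}(\bar\theta_t-\tilde\theta_t)$ has the same $L^4$ norm. The triangle inequality completes the proof. ∎

The data contain only the vector $H_tx_t$, whereas we need the whole matrix $H_t$. The noise in $x_t$ excites every direction, but $H_t$ depends on that noise. We remove this dependence by passing to $\theta_*$ and back.

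**Lemma 3.** *Under Assumptions 1 and 3, $\sum_{t=1}^T\mathbb E\|W_t^{-1/2}H_t\|^2\le C\log T$.*

*Proof.* The term $t=1$ is at most $C$. For $t\ge2$, the matrix $Y=W_t^{-1/2}H(\theta_*)$ is $\mathcal G_{t-1}$-measurable, and $\|Y\|\le C$. Let $h$ be a unit right singular vector for its largest singular value, so that $\|Yx_t\|\ge\|Y\|\,|h^\top x_t|$.

Given $\mathcal G_{t-1}$, the variable $h^\top x_t$ is Gaussian with variance one. Thus $|h^\top x_t|\ge1$ with conditional probability at least $1-2/\sqrt{2\pi}>1/5$, and

$$
\mathbb E\big[\log(1+\|Yx_t\|^2)\mid\mathcal G_{t-1}\big]\ge\tfrac15\log(1+\|Y\|^2)\ge\|Y\|^2/C .
$$

Using (5) for both equalities below,

$$
\mathbb E\|W_t^{-1/2}H_t\|^2=\mathbb E\|Y\|^2
\le C\,\mathbb E\log(1+\|Yx_t\|^2)
=C\,\mathbb E\log(1+\|W_t^{-1/2}z_t\|^2).
$$

The last logarithm equals $\log\det W_{t+1}-\log\det W_t$. The sum therefore telescopes, and (6) applies. ∎

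**Lemma 4.** *Under Assumption 3, $M_\delta\ge\nu/2$.*

*Proof.* By (5), $\tilde\theta_1$ has law $\mu$. It therefore lies almost surely in the Frobenius ball of radius $M_\delta$ about $\theta_*^{\rm sim}$. Given $\theta_*$ and the offline quantities, $\tilde\theta_1$ has a positive density on $\mathcal Q$ by (4). So, almost surely, this ball contains $\mathcal Q$ up to a null set, and $\operatorname{vol}\mathcal Q\le(2M_\delta)^{nd}$. ∎

**Theorem V.1** ([1, Theorem V.1]). *Let Assumptions 1–3 hold, with $S\ge T$ and $\delta=\delta'/T$ for some $\delta'\in(0,1)$. Then TSOD-LQR satisfies*

$$
\mathcal R(T)\le C\log T\,\sqrt{\frac TS}\,\Big(\log T+\frac1\nu\,\mathbb E\big[\alpha_S(\delta_1)+\sqrt{\lambda_{\max}(U_S)}\,M_\delta\big]\Big). \tag{11}
$$

*In particular, (1) holds, with no exceptional event of probability $\delta$.*

*Proof.* Hölder's inequality with exponents $4,4,2$ gives

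$$
\mathbb E\big[e_t\|x_t\|^2\big]\le\|W_t^{1/2}\Delta_t\|_{L^4}\,\|x_t\|_{L^8}^2\,\big(\mathbb E\|W_t^{-1/2}H_t\|^2\big)^{1/2}.
$$

Insert this in Lemma 1 and apply the Cauchy–Schwarz inequality to the sum over $t$. By (6) and Lemmas 2 and 3,

$$
\mathcal R(T)\le M_P\|x_1\|^2+C\sqrt{\log T}\,\sqrt{T\log T}\le C\sqrt T\log T. \tag{12}
$$

If $S\ge c'$, Assumption 2 and Lemma 4 give $\mathbb E\gamma_S\ge(1-\delta_1)\sqrt{cS}\,\nu/2\ge\nu\sqrt{cS}/4$. If $S<c'$, then $\sqrt S\le C\log T$. In both cases

$$
1\le CS^{-1/2}\big(\log T+\nu^{-1}\mathbb E\gamma_S\big).
$$

Combining this with (12) proves (11). ∎

**Remark 1.** The bound (12) holds for every $\mathcal Q$-valued sampler that satisfies (5). For (11), we used only one further property: the first sample has a positive density on $\mathcal Q$. These conditions can hold together. Take $n=m=1$, $Q=R=1$, $M_\theta=1/2$, $M_P=2$ and $\rho=3/4$. On the disc $\|\theta\|\le1/2$ we have $P(\theta)\le4/3$ and $|K(\theta)|\le1/6$, so $\mathcal Q$ is this disc for every $\theta_*$ in it. Exact posterior sampling from the uniform prior then meets both conditions.

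**Remark 2.** Some step like Lemma 4 is unavoidable. Cassel, Cohen and Koren [8, Section 3.3] show that every algorithm has expected regret $\Omega(\sqrt T)$ on the scalar system with $Q=R=1$, $A_*=1/\sqrt5$ and $B_*=\pm T^{-1/4}/2$, where the sign is uniformly random. For the simulator $(1/\sqrt5,0)$ driven by Gaussian inputs, and $S=T$, the expression (1) is $\tilde{\mathcal O}(T^{1/4})$. So (1) does not follow from (5) for an arbitrary sampler.

In [1], the factor $S^{-1/2}$ enters in the proof of their Lemma 5, where $\max\{1,40M_K^2X_T^2/S\}$ is replaced by a multiple of its second entry. Here $M_K$ bounds the gains and $X_T=\max_{t\le T}\|x_t\|$. That replacement is not valid for large $S$, and our proof does not use it.

## VI. Extension Beyond Exact Posterior Sampling

Nothing in this section is needed for Theorem V.1. Both proofs are in the Appendix.

The rule (4) inflates the covariance by the unbounded factor $\beta_t^2$, which a true posterior does not do.

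**Proposition 1.** *Under Assumption 1, TSOD-LQR violates Assumption 3 at $t=3$ for every prior. This remains so if $\theta_*^{\rm sim}$ is random and correlated with $\theta_*$.*

Read literally, then, the theorem of [1] is vacuous for $T\ge3$. Its content is the statement about idealized samplers in Remark 1, which Section V proves without using Proposition 1.

By Lemma 4, even that statement excludes very small $M_\delta$, where offline data should help most. The next result covers this case for the actual algorithm. It asks only that $\theta_*$ satisfy the constraints of $\mathcal Q$ with some slack.

**Theorem VI.1.** *Let Assumptions 1 and 2 hold, with $S\ge\max\{T,c'\}$. Suppose that, for some $r>0$, the set $\mathcal Q$ almost surely contains the Frobenius ball of radius $r$ about $\theta_*$. Then, for every prior, TSOD-LQR satisfies*

$$
\mathcal R(T)\le M_P\|x_1\|^2+\frac{C}{r^2}\,\frac TS\,\big(\log(T/\delta)+\mathbb E\gamma_S^2\big).
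$$

Suppose that $\mathbb E\,\alpha_S(\delta_1)^2=\tilde{\mathcal O}(1)$ and $\mathbb E\,\lambda_{\max}(U_S)=\mathcal O(S)$. The second term is then $\tilde{\mathcal O}(T/S+TM_\delta^2)$. For $M_\delta\le T^{-1/2}$, this is at most the rate $\tilde{\mathcal O}(\sqrt{T/S}+\sqrt T M_\delta)$ given by (1). The quadratic dependence on the model error is the mechanism of [9], and a term linear in $T$ caused by misspecification also appears in [10].

## VII. Conclusion

The regret bound of [1] follows from a completion of squares, a least-squares estimate and the exchange identity (5), without any analysis of policy switches. Under its hypotheses, the bound is of order at least $\sqrt T$. The benefit of an accurate simulator is captured instead by Theorem VI.1. A natural next step is an algorithm that attains the smaller of the two rates.

## Appendix

### A. Proof of Proposition 1

Let $\ell(\theta)=\|x_2-\theta^\top z_1\|^2+\|x_3-\theta^\top z_2\|^2$. Suppose that (5) holds at $t=3$. Then $\ell(\tilde\theta_3)$ has the law of $\ell(\theta_*)=\|w_1\|^2+\|w_2\|^2$. Hence, almost surely,

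$$
\mathbb E\big[e^{\lambda\ell(\tilde\theta_3)}\mid\mathcal G_1\big]<\infty\quad\text{for all }\lambda<1/2. \tag{13}
$$

Condition on $\mathcal G_1$, which fixes $\mathcal Q$, $z_1$ and the offline quantities. Since $\mathcal Q$ is bounded and has positive volume, there is an $\epsilon>0$ such that every slab of width $2\epsilon$ contains at most half of that volume.

Let $\|w_2\|\le1$ and $\tau=\|w_1\|\to\infty$. The following estimates are uniform in $w_2$, $\tilde\theta_2$ and the direction of $w_1$. We have $\|z_2\|\ge\tau-\mathcal O(1)$, so $\beta_3\to\infty$. Also $\ell=\mathcal O(\tau^2)$ on $\mathcal Q$. The density of $\tilde\theta_3$ on $\mathcal Q$ is proportional to

$$
\exp\Big(-\frac{\|U_S^{1/2}(\theta-\hat\theta_S^{\rm sim})\|_F^2+\ell(\theta)}{2\beta_3^2}\Big),
$$

and is therefore at least $e^{-o(\tau^2)}$ there.

The set where $\|x_3-\theta^\top z_2\|<\epsilon\|z_2\|$ lies in a slab of width $2\epsilon$. Moreover, $\|x_2-\theta^\top z_1\|\ge\tau-\mathcal O(1)$ on $\mathcal Q$. Thus $\ell\ge(1+\epsilon^2-o(1))\tau^2$ on at least half of $\mathcal Q$ by volume. Integrating over $\tilde\theta_3$, $\tilde\theta_2$ and $\|w_2\|\le1$ gives, for $\lambda>0$,

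$$
\mathbb E\big[e^{\lambda\ell(\tilde\theta_3)}\mid\mathcal G_1,w_1\big]\ge\exp\big((\lambda(1+\epsilon^2)-o(1))\|w_1\|^2\big).
$$

Choose $\lambda<1/2$ with $\lambda(1+\epsilon^2)>1/2$. The right side is not integrable against the Gaussian law of $w_1$, which contradicts (13). ∎

### B. Proof of Theorem VI.1

The estimates (6), (8), (9) and (10) did not use Assumption 3. They also hold conditionally on $\theta_*$ and the offline quantities, and we condition on these throughout. By (6), the event on which Assumption 2 fails contributes at most $CT\delta_1\le CT/S$ to the regret. We may therefore assume both of its inequalities.

We first bound $D_t$. By (9), $P_t-P_*\succeq-C\|\Delta_t\|\mathbf I$. Applying (3) to both models with the gain $K(\theta_*)$ gives

$$
P_t-P_*\preceq F_*^\top(P_t-P_*)F_*+C\|\Delta_t\|\mathbf I,\qquad F_*=\theta_*^\top H(\theta_*).
$$

Since $\|F_*\|\le\rho$, iteration gives the matching upper bound, so $\|P_t-P_*\|\le C\|\Delta_t\|$. The gain in (2) is a Lipschitz function of $(A,B,P)$ on bounded sets with $P\succeq0$, because $R+B^\top PB\succeq R$. Hence $\|D_t\|\le C\|\Delta_t\|^2$, and (6) gives

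$$
\mathbb E[x_t^\top D_tx_t]\le C\|\Delta_t\|_{L^4}^2. \tag{14}
$$

Let $\theta_t'$ be the first proposal at time $t$. Either it is accepted, or it is at distance at least $r$ from $\theta_*$. Since $\|\Delta_t\|_F\le2M_\theta$ and $r\le M_\theta$, in both cases

$$
\|\Delta_t\|_F\le\frac{2M_\theta}{r}\|\theta_t'-\theta_*\|_F\le\frac{2M_\theta}{r\sqrt{cS}}\,\|V_t^{1/2}(\theta_t'-\theta_*)\|_F .
$$

By (4),

$$
V_t^{1/2}(\theta_t'-\theta_*)=V_t^{-1/2}U_S(\hat\theta_S^{\rm sim}-\theta_*)+V_t^{-1/2}N_t+\beta_t\eta .
$$

The first term has Frobenius norm at most $\gamma_S$, because $V_t\succeq U_S$. The second has $L^4$ norm at most $C\sqrt{\log T}$, by (10) and $V_t\succeq\min\{1,c\}W_t$. For the third, note that

$$
\log(\det V_t/\det U_S)\le\frac1{cS}\sum_{k<t}\|z_k\|^2 .
$$

The right side has $L^2$ norm at most $C$, since $T\le S$. As $\eta$ is independent of $\beta_t$, we get $\|\beta_t\eta\|_{L^4}\le C(\sqrt{\log(T/\delta)}+\gamma_S)$. Therefore

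$$
\|\Delta_t\|_{L^4}^2\le\frac{C}{r^2S}\big(\log(T/\delta)+\gamma_S^2\big).
$$

Substitute this in (14) and (8), and average over $\theta_*$ and the offline quantities. ∎
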